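# Smooth Bayesian Neural Networks with Different Architectures are Mutually Singular

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space variational inference fits a Bayesian neural network by minimising a KL divergence between laws of random functions [12]. This divergence is known to be infinite between shallow ReLU networks of different widths on the real line [1], but deep networks and smooth activations were left open. We settle the question for fully connected networks of any depth and input dimension, with hidden widths at least two, and for a class of analytic activations which includes tanh, softplus, SiLU, GELU and sine. If two such networks differ in depth, in any width, or in activation beyond an affine change, their laws are mutually singular. If they do not differ, the function-space divergence equals the weight-space divergence after the obvious symmetries are factored out. Both statements hold already on $D+1$ generic inputs, where $D$ is the smaller parameter count. They follow from a new identifiability theorem for deep networks. For deep ReLU networks, in contrast, we show that different widths can give a finite divergence.

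## 1 Introduction

A distribution over the weights of a neural network induces a distribution over functions. Function-space variational inference (VI) [8, 12] takes a prior $P$ and an approximate posterior $Q$ on functions, and maximises $\mathbb E_Q[\log p(Y\mid f)]-\mathrm{KL}(Q\|P)$. The divergence is the supremum of $\mathrm{KL}(Q_X\|P_X)$ over finite measurement sets $X$, where $Q_X$ and $P_X$ are the laws of the function values on $X$ [12]. Formally, $Q$ and $P$ need not come from the same network. However, Burt et al. [1] proved that the divergence is infinite when $Q$ is parametric and $P$ is a non-degenerate Gaussian process, which has prompted regularised objectives [2]. They proved the same for two ReLU networks with scalar input, one hidden layer and different widths. That argument counts linear pieces, and says nothing about deep networks or smooth activations.

In Section 2, we show that almost every smooth network is determined, among networks with at most as many parameters, by its values on one more input than it has parameters. Section 3 deduces that different architectures have mutually singular laws, so that the objective equals $-\infty$ throughout the variational family. Section 4 computes the divergence exactly when the architectures agree. Section 5 shows that the result of [1] does not extend to deep ReLU networks.

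## 2 Identifiability of smooth networks

Fix the input dimension $n_0=d\ge1$. An *architecture* $\mathcal A=(\sigma;n_1,\dots,n_L)$, $L\geq1$, defines
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l\in\mathbb R^{n_l},\qquad h^l=\sigma(z^l),\qquad f_\theta=z^{L+1},$$
with $n_{L+1}=1$. The vector $\theta$ collects all $D_{\mathcal A}$ weights and biases.

We call $\sigma$ *admissible* if it is real analytic on $\mathbb R$ and neither $y=\sigma$ nor $y=\sigma'$ satisfies an equation
$$r_0(t)+r_1(t)\,y(t)+r_2(t)\,y'(t)=0$$
with polynomials $r_0,r_1,r_2$ not all zero. An architecture is *smooth* if its activation is admissible and $n_1,\dots,n_L\ge2$.

Some changes of activation can be absorbed into the weights. For admissible $\sigma,\tau$, let
$$S(\sigma,\tau)=\{(m,c)\in\mathbb R^2: m\ne0,\ \ \tau(mt+c)\equiv\alpha\sigma(t)+\beta\text{ for some }\alpha,\beta\}.$$

**Remark 1.** *The set $S(\sigma,\tau)$ is countable. The tanh, logistic, softplus, SiLU, Mish, GELU and sine activations are admissible. For the first two, $S(\sigma,\sigma)=\{(\pm1,0)\}$. For the next four, $S(\sigma,\sigma)=\{(1,0)\}$.*

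Proofs are collected in Appendix A. Let $\mathcal B$ be a second architecture, with activation $\tau$, parameters $\eta$ and output $g_\eta$. Its other quantities carry tildes. We call $\mathcal A$ and $\mathcal B$ *equivalent* if their depths and widths agree and $S(\sigma,\tau)\neq\emptyset$. They then differ by an affine change of parameters, as tanh and logistic networks do. In that case, we call $\theta$ and $\eta$ *equivalent* if, after reordering units within layers, every hidden unit satisfies $\tilde z^l_i=mz^l_i+c$ as functions of $x$. The pair $(m,c)\in S(\sigma,\tau)$ may depend on the unit.

**Proposition 1.** *Let $\mathcal A,\mathcal B$ be smooth architectures with $D_{\mathcal B}\le D_{\mathcal A}$, and let $N>D_{\mathcal B}$. For Lebesgue almost every $\theta$ and $X=(x_1,\dots,x_N)$, the following holds. If any $\eta$ satisfies $g_\eta(X)=f_\theta(X)$, then $\mathcal B$ is equivalent to $\mathcal A$ and $\eta$ is equivalent to $\theta$.*

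Identifiability from the whole function is due to Sussmann [13] for shallow tanh networks, and to Fefferman [3] for generic deep ones. Vlačić and Bölcskei [14] treat a class of meromorphic activations without genericity assumptions. These results on deep networks read the architecture off complex singularities, which GELU and sine do not have. Proposition 1 does not use singularities, and allows the competing network to have another activation. Its reduction to finitely many inputs is in the spirit of Sontag [11].

The proof has two ideas. The first is that scaling up the weights of one unit makes the rest of the network look polynomial on the scale at which that unit varies. Any linear relation involving a generic unit therefore turns into a differential equation for $\sigma$. The second is that coincidences on a set of positive measure force the two families of functions to share an open piece. The tangent spaces and second fundamental form of that piece, classical invariants in projective geometry [5], then reveal the last hidden layer.

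## 3 Support mismatch between architectures

Let $\mathcal X\subseteq\mathbb R^d$ have non-empty interior. Draw $\theta$ from any probability density $q$, and $\eta$ from any probability density $p$. Write $Q$ and $P$ for the laws of $f_\theta$ and $g_\eta$ on $\mathbb R^{\mathcal X}$.

**Proposition 2.** *Let $\mathcal A,\mathcal B$ be smooth and not equivalent, and put $D=\min(D_{\mathcal A},D_{\mathcal B})$. For $N>D$ and almost every $X\in\mathcal X^N$, the laws $Q_X$ and $P_X$ are mutually singular for all $q,p$. Hence $Q$ and $P$ are mutually singular, and*
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(P\|Q)=\infty .$$
*For $N\le D$ and almost every $X$, both $Q_X$ and $P_X$ have Lebesgue densities.*

The last step of the proof exhibits a set which carries one law and is null for the other. Hron et al. [6] use this step for correlated dropout noise in weight space, and Burt et al. [1] use it in function space. The main difficulty here is that the two families may have the same dimension, as GELU and SiLU networks of the same shape do. For two tanh networks, singularity of the full laws can also be deduced from [3].

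The exact posterior is absolutely continuous with respect to $P$, so $Q$ is singular to it as well. Thus a prior given by a wide smooth network cannot be approximated in KL by a narrower network, nor by a wider or deeper one. Adding Gaussian noise to both marginals does not give a finite limiting objective. By lower semicontinuity of KL, for $N>D$ the smoothed divergence tends to infinity as the noise vanishes.

## 4 Function-space inference as symmetrised weight-space inference

The remaining option is to use one architecture for both laws, as in [10]. Data processing then gives $\mathrm{KL}(Q\|P)\le\mathrm{KL}(q\|p)$ [1], which leaves open how much smaller the left side can be.

Let $\Gamma$ be the group of affine maps of the parameters generated by two operations. One permutes the units of a hidden layer. The other replaces a hidden pre-activation $z$ by $mz+c$, with $(m,c)\in S(\sigma,\sigma)$, and compensates in the next layer. Both preserve $f_\theta$. When $\Gamma$ is finite, let $\bar q$ be the law obtained by applying a uniformly random element of $\Gamma$ to $\theta\sim q$, and define $\bar p$ likewise.

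**Proposition 3.** *Let $\mathcal A=\mathcal B$ be smooth and $N>D_{\mathcal A}$. For almost every $X\in\mathcal X^N$ and all $q,p$, we have $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_X\|P_X)$. If $\Gamma$ is finite, then*
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(\bar q\|\bar p).\tag{1}$$
*If moreover $p$ is $\Gamma$-invariant, then $\mathrm{KL}(q\|p)-\log|\Gamma|\le\mathrm{KL}(Q\|P)\le\mathrm{KL}(q\|p)$.*

The supremum over measurement sets is therefore attained by $D_{\mathcal A}+1$ inputs drawn from any density. By Equation (1), exact function-space VI is weight-space VI with a symmetrised approximate posterior, of the kind studied in [4].

For example, take a GELU network whose prior treats the units of each layer exchangeably. The two objectives differ by at most $\sum_l\log n_l!$. For $L\ge2$ layers of width $n$, this is at most $Ln\log n$, while there are more than $(L-1)n^2$ parameters.

## 5 Finite divergence between deep rectified networks

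ReLU is not analytic, and it satisfies $t\sigma'(t)=\sigma(t)$. The conclusion of Proposition 2 fails for it as soon as there are two hidden layers.

**Remark 2.** *Let $\mathcal A,\mathcal B$ be ReLU architectures of the same depth, with $\tilde n_1=n_1$ and $\tilde n_l\ge n_l$ for $l\geq2$. Let $p$ have independent centred Gaussian coordinates, and let $p_0$ be its marginal on a subnetwork of shape $\mathcal A$. Then*
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(q\|p_0)+k\log2,\qquad k=\sum_{l=2}^L(\tilde n_l-n_l)(n_{l-1}+1).$$

In particular, the divergence is finite for every non-degenerate Gaussian $q$. The reason is that a ReLU unit beyond the first layer is identically zero with positive probability, whereas a smooth unit almost surely contributes to the output.

## 6 Conclusion

Between smooth networks, the function-space KL divergence is either infinite for all weight densities, or equal to the weight-space divergence modulo symmetries. Any larger gap between the two approaches in practice must come from approximations to the objective, such as small measurement sets, added noise or linearisation. Our results do not cover hidden layers of width one, shared weights, or the erf and arctan activations, which are not admissible. For ReLU we have shown that different architectures can have finite divergence, but we have not classified the pairs which do.

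## A Proofs

*Conventions.* Let $\mathcal O$ be the ring of real analytic functions on $\mathbb R^d$. It has no zero divisors, and its elements are determined by their restrictions to any ball. For subspaces $E,F\subset\mathcal O$, $EF$ is the span of all products. Functions are *independent over $E$* if they satisfy no non-trivial linear relation with coefficients in $E$.

A non-zero analytic function on a connected open set vanishes only on a null set [9]. Applied to determinants of point evaluations, this shows that functions which depend analytically on a parameter, and are linearly independent for one value of it, are so for almost every value. All exceptional sets below are projections of Borel sets, hence Lebesgue measurable. Fubini's theorem thus lets us choose parameters one unit at a time.

*Layer $l$* means the parameters $(W^l,b^l)$. We write $\partial_\delta$ for the derivative along a direction $\delta$ in parameter space, and $T=\{\partial_\delta f_\theta\}_\delta\subset\mathcal O$ for the tangent space. Put $V_l=\operatorname{span}(1,h^l_1,\dots,h^l_{n_l})$. Let $E_l$ be the span of $V_l$ and all $\partial_\delta h^l_i$. This space depends only on layers $1,\dots,l$, and contains every $\partial_\delta z_i^{l+1}$.

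*Proof of Remark 1.* An uncountable $S(\sigma,\tau)$ would contain a point $(m,c)$ and other points $(m_k,c_k)\to(m,c)$. Divide $\tau(m_kt+c_k)-\tau(mt+c)$ by $|(m_k-m,c_k-c)|$ and pass to a subsequence. The limit is $(\mu t+\nu)\tau'(mt+c)$ with $(\mu,\nu)\ne0$. It lies in $\operatorname{span}(1,\sigma(t))=\operatorname{span}(1,\tau(mt+c))$, contradicting admissibility of $\tau$.

If an analytic $\sigma$ is not admissible, then $\sigma'$ continues holomorphically along every complex path avoiding some finite set. For tanh, logistic, softplus, SiLU and Mish, $\sigma'$ is meromorphic with infinitely many poles, so these are admissible. For sine, evaluate a supposed relation on the progressions $t_0+2\pi\mathbb Z$ with $t_0=0,\pi/2,\pi$.

For GELU, $\sigma=t\Phi$ with $\Phi$ the normal distribution function. Letting $t\to-\infty$ and then $t\to\infty$ shows that $1,\Phi,\Phi'$ are independent over polynomials. Admissibility follows from $\sigma'=\Phi+t\Phi'$ and $\sigma''=(2-t^2)\Phi'$.

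For tanh and logistic, comparing poles gives $S(\sigma,\sigma)$. The next four activations satisfy $\sigma(t)-\max(t,0)\to0$ as $|t|\to\infty$. This forces $\alpha=m>0$ and $\beta=c=0$. A non-zero Taylor coefficient of order at least two then gives $m=1$. $\square$

**Lemma 1.** *Let $1,\varphi_1,\dots,\varphi_r$ be analytic on $\mathbb R$ and independent over polynomials. Let $E,V\subset\mathcal O$ be finite dimensional, with $V$ containing $1$ and a non-constant function. For almost every $(z_1,\dots,z_n)\in V^n$, the functions $1$ and $\varphi_k(z_i)$, $k\le r$, $i\le n$, are independent over $E$.*

*Proof.* It suffices to find one such tuple. It also suffices to treat $n=1$: we may choose the $z_i$ in turn, each time enlarging $E$ by the spaces $E\varphi_k(z_i)$.

Choose $v\in V$ and a point where $v=0$ and $\nabla v\ne0$. Take analytic local coordinates $(t,y)$ there with $t=v$, where $y$ is absent if $d=1$. Filter $E$ by the order of vanishing along $t=0$. This gives a basis
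$$e_j=t^{k_j}\big(c_j(y)+O(t)\big)$$
in which the $c_j$ sharing a value of $k_j$ are linearly independent.

Put $z=wv$, $s=wt$ and $\varphi_0=1$. As $w\to\infty$ with $(s,y)$ fixed,
$$w^{k_j}e_j\,\varphi_k(z)\longrightarrow s^{k_j}c_j(y)\,\varphi_k(s).$$
These limits are linearly independent. Indeed, fixing $y$ in a relation with coefficients $\lambda_{jk}$ gives $\sum_j\lambda_{jk}s^{k_j}c_j(y)=0$ for every $k$. Since $y$ is arbitrary, $\lambda=0$. Some determinant of point evaluations of the limits is therefore non-zero, and it remains non-zero for large $w$. For such $w$, the functions $e_j\varphi_k(z)$ are linearly independent. $\square$

**Lemma 2.** *For a smooth architecture and almost every $\theta$, all weights are non-zero and:*

*(i) For each $l\le L$, the functions $1,\sigma(z^l_i),\sigma'(z^l_i)$, $i\le n_l$, are independent over $E_{l-1}$.*

*(ii) For each $l\le L+1$ and each $i$, $\partial_\delta z^l_i=0$ if and only if $\delta$ vanishes on the layers below $l$ and on the incoming weights and bias of that unit. Hence $\partial_\delta z_i^l\in V_{l-1}$ if and only if $\delta$ vanishes on the layers below $l$.*

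*Proof.* Part (i) is Lemma 1 applied layer by layer, since layer $l$ parametrises $V_{l-1}^{n_l}$ linearly.

The first claim of (ii) is clear for $l=1$. A unit $z=b+\sum_iw_i\sigma(z^l_i)$ of layer $l+1$ has
$$\partial_\delta z=\partial_\delta b+\sum_i(\partial_\delta w_i)\,\sigma(z^l_i)+\sum_iw_i(\partial_\delta z^l_i)\,\sigma'(z^l_i).$$
By (i), this vanishes exactly when $\partial_\delta b$, all $\partial_\delta w_i$ and all $\partial_\delta z_i^l$ vanish. The claim follows by induction. For the second claim, note that the unit's own parameters can change it by any element of $V_{l-1}$. $\square$

From now on, write $f=a_0+\sum_ia_i\sigma(z_i)$ with $z_i=z_i^L$, and put $V=V_{L-1}$ and $E=E_{L-1}$. Call two directions $\delta,\gamma$ *conjugate* if $\partial_\delta\partial_\gamma f\in T$. By the chain rule, this property is preserved by reparametrisation.

**Lemma 3.** *For a smooth architecture, almost every $\theta$, and each $i$:*

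*(i) The products $(\partial_\delta z_i)(\partial_\gamma z_i)$, over all conjugate pairs, span a space of dimension at most one.*

*(ii) If $\delta$ is conjugate to itself, then $\partial_\delta z_i\in V$.*

*Proof.* Let $F$ be spanned by $EE$ and the second parameter derivatives of the $h_u^{L-1}$. Put
$$F_i=F+\sum_{j\ne i}\sum_{k=0}^2F\sigma^{(k)}(z_j).$$
This space does not depend on $z_i$. Expanding $\partial_\delta\partial_\gamma f\in T$ and dividing by $a_i$ gives
$$(\partial_\delta z_i)(\partial_\gamma z_i)\,\sigma''(z_i)+e_1\sigma'(z_i)+\kappa\,\sigma(z_i)+e_0=0,\qquad e_0,e_1\in F_i,\quad\kappa\in\mathbb R.\tag{2}$$

(i) Given two such relations, some non-trivial linear combination has $\kappa=0$. By Lemma 1 for $1,\sigma',\sigma''$, the same combination of the two products vanishes.

(ii) We may assume $L\ge2$ and $\partial_\delta z_i\ne0$. By (2) and Lemma 1, we need only consider activations satisfying
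$$r_3\sigma''=r_0+r_1\sigma+r_2\sigma'$$
for polynomials not all zero. Admissibility gives $r_3\ne0$ and $r_1\ne0$. Multiply (2) by $r_3(z_i)$ and substitute. The resulting coefficients lie in $F_iV\cdots V$, with a fixed number of factors. Lemma 1 for $1,\sigma,\sigma'$ therefore yields
$$r_1(z_i)(\partial_\delta z_i)^2=-\kappa\, r_3(z_i),$$
and in particular $\kappa\ne0$. If $r_3/r_1=\pm\ell^2$ for an affine function $\ell$, then $\partial_\delta z_i$ is a multiple of $\ell(z_i)\in V$, as required.

Otherwise, it is enough to show that the set
$$Z=\{z\in V: r_1(z)e^2=\pm r_3(z)\text{ for some }e\in E\}$$
is null. Suppose not, and take a non-constant density point $z_*$ of $Z$. Choose a ball $B\subset\mathbb R^d$, a ball $\Omega\subset V$ around $z_*$, and an open interval $J$ free of zeros of $r_1r_3$, such that $z(B)\subset J$ for all $z\in\Omega$. The function $\rho=|r_3/r_1|^{1/2}$ is analytic on $J$.

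For $z\in Z\cap\Omega$ we have $\rho(z)|_B\in E|_B$. This condition is the vanishing of determinants analytic in $z$, so it holds throughout $\Omega$. Differentiating $k$ times in $z$ gives
$$\rho^{(k)}(z_*)\,v_1\cdots v_k\big|_B\in E|_B\qquad\text{for all }v_1,\dots,v_k\in V.\tag{3}$$
The products include $1,z_*,\dots,z_*^k$. Taking $k=\dim E$ thus shows that $\rho^{(k)}=0$, so $\rho$ is a polynomial. Its degree is at least two, since the affine case was treated above. Taking $k=\deg\rho$ in (3) now gives $VV\subset E$.

Write $y_u=z_u^{L-1}$, and recall that $n_{L-1}\ge2$. The inclusion $VV\subset E$ implies
$$\sigma(y_1)\sigma(y_2)=\alpha_0+\sum_u\big(\alpha_u\sigma(y_u)+e_u\sigma'(y_u)\big),\qquad\alpha_u\in\mathbb R,\quad e_u\in E_{L-2}.$$
Apply Lemma 1 to $y_2$ alone, with the other units included in the coefficient space. For almost every choice of parameters, it forces $\sigma(y_1)=\alpha_2$. This contradicts Lemma 2(i). $\square$

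**Lemma 4.** *Let $\sigma,\tau$ be admissible. Let $V,\tilde V\subset\mathcal O$ be any finite dimensional spaces, each containing $1$ and a non-constant function. Suppose an analytic diffeomorphism $(a,z)\mapsto(\tilde a,\tilde z)$, between open subsets of $\mathbb R^{n+1}\times V^n$ and $\mathbb R^{\tilde n+1}\times\tilde V^{\tilde n}$, satisfies*
$$a_0+\sum_{i=1}^na_i\sigma(z_i)=\tilde a_0+\sum_{j=1}^{\tilde n}\tilde a_j\tau(\tilde z_j),$$
*with all $a_i,\tilde a_j\neq0$ for $i,j\geq1$. Then $n=\tilde n$. At each point, after reordering, $\tilde z_i=m_iz_i+c_i$ with $(m_i,c_i)\in S(\sigma,\tau)$.*

*Proof.* At almost every point, Lemma 1 applies to both sides with coefficient space $V\tilde V$. In particular, both parametrisations have injective differentials. Their tangent spaces agree. So for fixed $j$ and every $\phi\in\tilde V$,
$$\phi\,\tau'(\tilde z_j)=\alpha_{0,\phi}+\sum_i\big(\alpha_{i,\phi}\sigma(z_i)+v_{i,\phi}\sigma'(z_i)\big),\qquad\alpha_{i,\phi}\in\mathbb R,\quad v_{i,\phi}\in V.$$
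Compare this with $\phi$ times the same identity for the function $1$. Independence gives $\alpha_{i,\phi}=\phi\alpha_{i,1}$ and $v_{i,\phi}=\phi v_{i,1}$. Since $\phi$ can be non-constant, all the $\alpha$ vanish. Thus
$$\tau'(\tilde z_j)=\sum_iv_{ij}\sigma'(z_i),\qquad v_{ij}\tilde V\subset V.\tag{4}$$

Some $v_{ij}$ is non-zero, so $\dim\tilde V\le\dim V$. By symmetry the dimensions are equal, and counting parameters gives $n=\tilde n$. Fix one $v\in V$ with $v\tilde V=V$.

Any $v_*\in\mathcal O$ with $v_*\tilde V\subset V$ is a scalar multiple of $v$. Indeed, multiplication by $v_*/v$ maps $\tilde V$ into itself. By the Cayley–Hamilton theorem, $v_*/v$ takes finitely many values, and so it is constant on a ball.

Equation (4) now describes the Jacobian of $(\tilde a,\tilde z)\mapsto(a,z)$. Moving $\tilde z_j$ in the direction $\phi$ leaves $a$ fixed and moves each $z_i$ in the direction $M_{ij}v\phi$, where the scalars $M_{ij}$ do not depend on $\phi$. By continuity this holds at every point. The matrix $M$ is invertible because the Jacobian is.

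Fix $\tilde a$ and let $\tilde z$ range over a small box, so that $a$ is fixed too. In a basis $(\phi_k)$ of $\tilde V$, write $\tilde z=\sum_k\zeta_k\phi_k$ and $z=\sum_k\xi_kv\phi_k$ with $\zeta_k,\xi_k\in\mathbb R^n$. Then $\xi_k$ depends only on $\zeta_k$, and $\partial\xi_k/\partial\zeta_k=M$. There are at least two indices $k$, so $M$ is constant on the box. Hence $z=vM\tilde z+C$ for a fixed $C\in V^n$.

For each $x$, the vector $\tilde z(x)$ ranges over an open subset of $\mathbb R^n$. By analyticity, for all $x\in\mathbb R^d$ and $s\in\mathbb R^n$,
$$a_0+\sum_ia_i\sigma(u_i)=\tilde a_0+\sum_j\tilde a_j\tau(s_j),\qquad u=v(x)Ms+C(x).\tag{5}$$
Differentiate in a coordinate of $x$, at a point where $v\ne0$:
$$\sum_ia_i\sigma'(u_i)\Big(\frac{\partial v}{v}(u_i-C_i)+\partial C_i\Big)=0 .$$
The $u_i$ are independent variables, so each summand is constant in $u_i$. Admissibility forces $\partial v=0$ and $\partial C_i=0$. Thus $v$ and $C$ are constant.

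Finally, apply $\partial^2/\partial s_j\partial s_k$ to (5), with $j\ne k$. This gives $\sum_ia_iM_{ij}M_{ik}\sigma''(u_i)=0$. Since $\sigma''$ is not constant, $M_{ij}M_{ik}=0$ for every $i$. So the invertible matrix $M$ is diagonal after reordering, and $\tilde z_i=m_iz_i+c_i$. Separating variables in (5) shows that $(m_i,c_i)\in S(\sigma,\tau)$. $\square$

**Lemma 5.** *Let $\mathcal A,\mathcal B$ be smooth. Let $\psi$ be an analytic diffeomorphism from a non-empty connected open set $U$ of parameters of $\mathcal A$ onto an open set of parameters of $\mathcal B$. If $f_\theta=g_{\psi(\theta)}$ on $U$, then the architectures are equivalent, and $\psi(\theta)$ is equivalent to $\theta$ for all $\theta\in U$, with a fixed reordering and fixed pairs $(m,c)$.*

*Proof.* We use induction on $L$. The identities $\tilde z^l_i=mz^l_i+c$ are analytic in $\theta$, so we may shrink $U$ freely. Non-vanishing of the weights, linear independence of $1,h^l_1,\dots,h^l_{n_l}$, and Lemma 2(ii) are open conditions. We may thus assume them on $U$ and on $\psi(U)$.

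Identify directions through $d\psi$, so that both networks have the same $T$ and the same conjugate pairs. Call a direction *top* for a network if it moves only the last hidden layer and the output layer.

*Step 1: the top directions agree.* Take $\theta$ such that Lemmas 2 and 3 hold at $\theta$ and at $\psi(\theta)$. Let $\gamma$ be top for $\mathcal B$, and let $\delta$ be the coordinate direction of $\tilde a_1$. In the coordinates of $\mathcal B$,
$$\partial_\delta^2g=0,\qquad\partial_\delta\partial_\gamma g=\tau'(\tilde z_1)\,\partial_\gamma\tilde z_1\in\tau'(\tilde z_1)\tilde V\subset T .$$
So $\delta$ is conjugate both to itself and to $\gamma$. Now pass to the coordinates of $\mathcal A$.

Suppose first that $\partial_\delta z_i\ne0$ for some $i$. By Lemma 3(i), $\partial_\gamma z_i$ is a multiple of $\partial_\delta z_i$, which lies in $V$ by Lemma 3(ii). Lemma 2(ii) shows that $\gamma$ is top for $\mathcal A$.

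Suppose instead that all $\partial_\delta z_i$ vanish. Then $\delta$ moves only the output layer of $\mathcal A$, so $\tau(\tilde z_1)=\dot a_0+\sum_i\dot a_i\sigma(z_i)$ with $\dot a=\partial_\delta a$. Conjugacy provides a direction $\gamma_*$ with
$$\sum_i\dot a_i\,\sigma'(z_i)\,\partial_\gamma z_i=\partial_{\gamma_*}f .$$
Lemma 2(i) gives $\dot a_i\partial_\gamma z_i=a_i\partial_{\gamma_*}z_i$. By Lemma 2(ii), $(\dot a_i/a_i)\gamma-\gamma_*$ is top for $\mathcal A$ for every $i\geq1$. The ratios $\dot a_i/a_i$ are not all equal. Otherwise $\tau(\tilde z_1)\in\operatorname{span}(1,g)$, which is impossible because $\tilde a_2\ne0$ and $1,\tau(\tilde z_1),\tau(\tilde z_2),\dots$ are linearly independent. Subtracting two of these directions shows that $\gamma$ is top for $\mathcal A$.

By symmetry, the top directions agree at almost every point of $U$. By continuity, they agree everywhere.

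*Step 2: the last hidden layers agree.* By Step 1, $\psi$ locally maps each slice on which the layers of $\mathcal A$ below $L$ are fixed diffeomorphically onto an open part of a corresponding slice for $\mathcal B$. Lemma 4 applies on each slice. So the last hidden widths agree, and at every point $\tilde z_i=m_iz_i+c_i$ after reordering. By Remark 1, there are only countably many choices of reordering and pairs. One choice holds on a set of positive measure, and hence on all of $U$.

*Step 3: induction.* Consider the subnetworks with outputs $z_1$ and $(\tilde z_1-c_1)/m_1$. They compute the same function, and each has one hidden layer fewer than its parent. By Lemma 2(ii), a direction leaves this function unchanged exactly when it vanishes on the parameters of the first subnetwork, and likewise for the second. Hence $\psi$ locally induces an analytic diffeomorphism between their parameters.

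If either subnetwork has no hidden layer, both have $d+1$ parameters. Then neither has a hidden layer, and we are done. Otherwise the induction hypothesis matches all remaining layers. $\square$

*Proof of Proposition 1.* By Lemma 2(ii), $\dim T=D_{\mathcal A}$ for almost every $\theta$. So for $k\le D_{\mathcal A}$, the map $\theta\mapsto f_\theta(x_1,\dots,x_k)$ has a Jacobian of rank $k$ for some choice of $\theta$ and inputs, and hence for almost every choice. Consequently,
$$\text{for almost all }x_1,\dots,x_k,\text{ preimages of null sets under this map are null.}\tag{6}$$

If $D_{\mathcal B}<D_{\mathcal A}$, take $k=D_{\mathcal B}+1$. The image of $\eta\mapsto g_\eta(x_1,\dots,x_k)$ is null in $\mathbb R^k$. By (6), almost no $\theta$ has a matching $\eta$.

Now let $D_{\mathcal A}=D_{\mathcal B}=D$. Fix $X_0=(x_1,\dots,x_D)$ for which the Jacobian of $\theta\mapsto f_\theta(X_0)$ is invertible almost everywhere. By Sard's theorem and (6), $f_\theta(X_0)$ is a regular value of $\eta\mapsto g_\eta(X_0)$ for almost every $\theta$. We therefore need only consider solutions of $f_\theta(X_0)=g_\eta(X_0)$ at which both Jacobians are invertible. By the inverse function theorem, these are covered by countably many graphs $\eta=\psi_j(\theta)$ of analytic diffeomorphisms on connected open sets $U_j$.

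For each $j$, consider the analytic function $(\theta,x)\mapsto f_\theta(x)-g_{\psi_j(\theta)}(x)$ on $U_j\times\mathbb R^d$. If it vanishes identically, Lemma 5 gives the required equivalences. If not, it is non-zero at almost every $(\theta,x_{D+1})$, and then $\psi_j(\theta)$ does not match $\theta$ on $X$. Discarding countably many null sets completes the proof. $\square$

*Proof of Proposition 2.* By symmetry, assume $D_{\mathcal B}\le D_{\mathcal A}$. Let $N>D$. The set $\{g_\eta(X):\eta\in\mathbb R^{D_{\mathcal B}}\}$ is a countable union of compact sets, and has $P_X$-probability one. By Proposition 1 and Fubini's theorem, for almost every $X$ its preimage under $\theta\mapsto f_\theta(X)$ is null. It thus has $Q_X$-probability zero, whatever $q$ is. The corresponding cylinder set separates $Q$ from $P$. The claim for $N\le D$ is (6), applied to each network. $\square$

*Proof of Proposition 3.* When Lemma 2(i) holds, the pre-activation functions, including the output, determine the weights. Proposition 1 therefore gives, for almost every $X$, a Borel set $G$ of full measure such that
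$$\theta\in G,\quad f_\eta(X)=f_\theta(X)\quad\Longrightarrow\quad\eta\in\Gamma\theta .$$
The group $\Gamma$ is countable by Remark 1. By the Lusin–Novikov theorem [7, Section 18.C], a Borel map with countable fibres between standard Borel spaces has a Borel image and a Borel right inverse. So there is a Borel map $R$ with $R(f_\theta(X))\in\Gamma\theta$ for all $\theta\in G$.

The map $y\mapsto f_{R(y)}$ sends $Q_X$ to $Q$ and $P_X$ to $P$. Evaluation on $X$ sends them back. Data processing in both directions gives $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_X\|P_X)$.

For finite $\Gamma$, applying $R$ and then a uniformly random element of $\Gamma$ sends $Q_X,P_X$ to $\bar q,\bar p$. The map $\theta\mapsto f_\theta(X)$ sends them back, which proves (1).

If $p$ is invariant, then $\bar p=p$ and the ratio $\bar q/p$ is invariant. Hence
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\bar q)+\mathrm{KL}(\bar q\|p).$$
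Since $q\le|\Gamma|\bar q$, the first term on the right lies in $[0,\log|\Gamma|]$. $\square$

*Proof of Remark 2.* Consider the event that every unit outside the subnetwork has a negative bias, and negative weights from all subnetwork units of the preceding layer. This event has probability $2^{-k}$ and is independent of the parameters of the subnetwork.

The extra units lie in layers $l\ge2$, so their inputs are non-negative. By induction on $l$, they all vanish identically on this event. Hence $P\ge2^{-k}P_0$, where $P_0$ is the law on functions induced by $p_0$. It follows that
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q\|P_0)+k\log2\le\mathrm{KL}(q\|p_0)+k\log2 .\qquad\square$$
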